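# Universal Growth Rates for the Eigenvalues of Multivariate Smoothing Splines

Claude

*Autonomous unpublished manuscript*

Let $m>d/2$ be an integer, let $T$ be a set of $n$ points in $\mathbb R^d$ containing a $\mathscr P_{m-1}$-unisolvent subset, and let $\mu_{1n}\le\dots\le\mu_{nn}$ be the eigenvalues associated with the thin plate smoothing spline of order $m$ on $T$. For quasi-uniform points in a Lipschitz domain, Utreras proved that the non-zero eigenvalues grow like $i^{2m/d}$. We ask how slowly they can grow for other point sets. For all $\dim\mathscr P_{m-1}<i\le j\le n$ we determine $\inf_T\mu_{jn}/\mu_{in}$ up to constants depending only on $m$ and $d$. With $L=\lceil\log(en/j)\rceil$, its order is $(1+j/(iL))^{2m/d}$ when $d$ is odd. Even dimensions obey a different law; for $m=d=2$ the order is $(1+j/(i\log(1+L)))^2$. We also characterize, up to constant factors and an additive $\log n$, the functions $\lambda\mapsto\sum\log(1+1/(\lambda\mu_{in}))$ that the non-zero eigenvalues can produce.

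## 1. Introduction

Let $m>d/2$ be an integer, and let $D^{-m}L^2(\mathbb R^d)$ be the space of functions whose derivatives of order $m$ are square integrable. Put

$$|u|_{m,G}^2=\sum_{i_1,\dots,i_m=1}^d\int_G\left|\frac{\partial^m u}{\partial x_{i_1}\cdots\partial x_{i_m}}\right|^2dx,\qquad |u|_m=|u|_{m,\mathbb R^d}. \tag{1.1}$$

Let $M$ be the dimension of the space $\mathscr P_{m-1}$ of polynomials of degree less than $m$. By a *design* we mean a set $T=\{t_1,\dots,t_n\}$ of $n>M$ distinct points that contains a $\mathscr P_{m-1}$-unisolvent subset. Its energy matrix is the symmetric matrix $\Gamma$ given by

$$\mathbf y^T\Gamma\mathbf y=\min\{|u|_m^2:\ u(t_k)=y_k,\ k=1,\dots,n\}. \tag{1.2}$$

The minimizer is the interpolating thin plate spline (cf. [5]). The smoothing spline with parameter $\lambda$ and data $\mathbf z$ takes the values $A(\lambda)\mathbf z$ on $T$, where $A(\lambda)=(I+n\lambda\Gamma)^{-1}$. We denote the eigenvalues of $n\Gamma$ by

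$$0=\mu_{1n}=\dots=\mu_{Mn}<\mu_{M+1,n}\le\dots\le\mu_{nn}.$$

Confirming a conjecture of Wahba [14], Utreras [13, Theorem 5.3] showed that

$$\mu_{in}\asymp i^{2m/d},\qquad M<i\le n, \tag{1.3}$$

when $T$ is quasi-uniform in a bounded Lipschitz domain. The constants depend on the domain and on the mesh ratio.

The definition (1.2), however, involves no domain, and a dilation of $T$ only multiplies $\Gamma$ by a scalar. So the ratios $\mu_{jn}/\mu_{in}$ depend on nothing but the shape of the point set. This suggests a question. *Can a design have a flatter spectrum than (1.3), and if so, how much flatter?*

From now on $c$, $C$ and the constants implied by $\asymp$ are positive and depend only on $m$ and $d$. Let

$$p=\frac d{2m},\qquad \theta=\begin{cases}0,&d\text{ odd},\\2,&d\text{ even},\end{cases}\qquad \varphi(x)=\begin{cases}x^{1/2},&0<x\le1,\\x^p,&x\ge1,\end{cases}$$

and

$$\Phi_L(\tau)=\sum_{s=1}^L\varphi(\tau/s^\theta),\qquad \tau\ge1. \tag{1.4}$$

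Our main result is the following.

**THEOREM 1.1.** *Let $M<i\le j\le n$ and $L=\lceil\log(en/j)\rceil$. Let $\tau_*$ be the least $\tau\ge1$ for which $\Phi_L(\tau)\ge j/i$. Then*

$$c\,\tau_*\le\inf_T\frac{\mu_{jn}}{\mu_{in}}\le C\,\tau_*, \tag{1.5}$$

*where the infimum is taken over all designs of $n$ points in $\mathbb R^d$.*

Estimating the sum (1.4) gives, for example, the following values.

| Case | Range | Order of $\inf_T\mu_{jn}/\mu_{in}$ |
|---|---|---|
| $d$ odd | all $i,j$ | $(1+j/(iL))^{2m/d}$ |
| $d$ even, $m=d$ | all $i,j$ | $(1+j/(i\log(1+L)))^2$ |
| $d$ even, $m<d$ | $j/i\ge(\log(1+L))^{d/(d-m)}$ | $(j/i)^{2m/d}$ |
| $d$ even, $m>d$ | $j/i\ge L$ | $(j/i)^{2m/d}L^{2-2m/d}$ |

Thus the growth in (1.3) can be beaten, but only by logarithmic factors, and these depend on the parity of $d$. The largest possible number of eigenvalues comparable with $\mu_{M+1,n}$ is of order $\log n$ in odd dimensions and $\log\log n$ in even dimensions. For $j=n$ there is no loss:

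$$\mu_{nn}/\mu_{in}\ge c\,(n/i)^{2m/d}\qquad\text{for every design}. \tag{1.6}$$

In particular, quasi-uniform designs minimize the condition number $\mu_{nn}/\mu_{M+1,n}$ up to a constant factor.

After a suitable averaging over the spectrum the parity effect disappears, and the resulting growth condition is also sufficient. For positive numbers $\xi=(\xi_{M+1},\dots,\xi_n)$ put

$$D_\xi(\lambda)=\log n+\sum_{k=M+1}^n\log\Big(1+\frac1{\lambda\xi_k}\Big), \tag{1.7}$$

and write $D_T$ when $\xi_k=\mu_{kn}$. In that case the sum is minus the logarithm of the product of the non-zero eigenvalues of $I-A(\lambda)$. This product is the determinant in the generalized maximum likelihood criterion [15].

**THEOREM 1.2.** (i) *Every design satisfies $D_T(\lambda/\tau)\le C\tau^pD_T(\lambda)$ for all $\lambda>0$ and $\tau\ge1$.*

(ii) *Conversely, suppose that $D_\xi(\lambda/\tau)\le B\tau^pD_\xi(\lambda)$ for all $\lambda>0$ and $\tau\ge1$. Then there is a design of $n$ points such that $cD_\xi(\lambda)\le D_T(\lambda)\le CB\,D_\xi(\lambda)$ for all $\lambda>0$.*

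For arbitrary points, the classical estimate of Birman and Solomyak [4] gives $\mu_{in}\ge c\,i^{2m/d}(\operatorname{diam}T)^{d-2m}$ for $i>M$. It does not compare one eigenvalue with another, and a single distant point makes it arbitrarily weak. Asymptotic exponents for a fixed measure are studied in [12]. Domain-independent inequalities between eigenvalues are known for the polyharmonic Dirichlet problem [11] and for the Neumann problem on convex sets [8].

When $m=d=1$, $\Gamma$ is the Laplacian of an arbitrary weighted path. Its possible spectra are known for three vertices [7] and for four [6], and the general case is listed as open in [7]. We do not give an exact list of the possible spectra either. Theorem 1.1 gives the order of the best lower bound for each eigenvalue ratio, for every $n$, $d$ and $m>d/2$. We know of no earlier result of this kind.

Several of our tools are borrowed. Lemma 2.2 is from [4]. Test functions on disjoint balls and annuli are standard (cf. [9]). Birman, Laptev and Solomyak [3] showed that for even $d\le2m$ the spectral theory of $(-\Delta)^m$ involves an auxiliary one-dimensional problem in the variable $\log|x|$, and this mechanism is behind Lemmas 2.3 and 2.4.

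Section 2 contains the local estimates. The lower bound in (1.5) is proved in Section 3 for odd $d$ and in Section 4 for even $d$. Section 5 is devoted to Theorem 1.2. In Section 6 we construct the extremal designs, complete the proof of Theorem 1.1, and apply it to low rank smoothing.

## 2. Basic Properties

Put $\beta=2m-d\ge1$. We work with the eigenvalues $\gamma_k=\mu_{kn}/n$ of $\Gamma$ and write

$$N(\gamma)=\#\{k:\gamma_k\le\gamma\},\qquad \nu(E)=\#(T\cap E),\qquad \|u\|_E^2=\sum_{t\in T\cap E}u(t)^2,\qquad\|u\|=\|u\|_{\mathbb R^d}.$$

Dilating $T$ by a factor $\rho$ multiplies $\Gamma$ by $\rho^{-\beta}$. The *quotient* of a function $u$ with $\|u\|>0$ is $|u|_m^2/\|u\|^2$.

Directly from (1.4), for $a\ge1$ and $L\le L'$,

$$\tau^p\le\Phi_L(\tau)\le L\tau^p,\qquad a^{\min(p,1/2)}\le\frac{\Phi_L(a\tau)}{\Phi_L(\tau)}\le a,\qquad \Phi_L\le\Phi_{L'}\le\frac{L'}L\Phi_L. \tag{2.1}$$

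**LEMMA 2.1.** (i) *If $q$ functions with disjoint supports have quotients at most $\gamma$, then $N(\gamma)\ge q$.*

(ii) *If $q$ homogeneous linear conditions on $u$ imply $\|u\|^2\le\gamma^{-1}|u|_m^2$, then $N(\gamma')\le q$ for every $\gamma'<\gamma$.*

*Proof.* In (i), the restrictions to $T$ span a $q$-dimensional space on which $\mathbf y^T\Gamma\mathbf y\le\gamma|\mathbf y|^2$. In (ii), if $N(\gamma')>q$, then some non-zero combination of the first $q+1$ eigenvectors has an interpolating spline that satisfies the conditions. Its quotient is at most $\gamma'$, a contradiction. ∎

A *bump* for a ball or cube of size $\ell$ is a rescaled copy of a fixed smooth function that equals $1$ on it and has compact support in a fixed open concentric enlargement. Unless stated otherwise, the enlargement is the double. A bump satisfies $|u|_m^2\le C\ell^{-\beta}$.

In the other direction, let $G$ be a cube or a connected annulus of fixed shape and size $\ell$. Let $\Pi_G$ be the $L^2(G)$-projection onto $\mathscr P_{m-1}$. The Sobolev and Poincaré inequalities (cf. [1]) give, after scaling,

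$$\sup_G|u-\Pi_Gu|^2\le C_0\,\ell^\beta|u|_{m,G}^2. \tag{2.2}$$

Cubes in partitions are taken to be half-open.

**LEMMA 2.2.** *Let $E$ be a subset of a cube $Q$ of side $\ell$, let $\omega=\nu(E)\ell^\beta$, and let $\tau>0$. There are at most $C(1+(\tau\omega)^p)$ linear conditions under which $\|u\|_E^2\le\tau^{-1}|u|_{m,Q}^2$.*

*Proof.* Starting with $Q$, divide a cube $Q'$ of side $\ell'$ into $2^d$ equal cubes whenever $C_0\tau\nu(E\cap Q')\ell'^\beta>1$. In generation $g$, at most $\min(2^{gd},C_0\tau\omega2^{-g\beta})$ cubes are divided. The sum of these bounds is at most $C(\tau\omega)^p$. On each final cube impose $\Pi_{Q'}u=0$ and use (2.2). ∎

For an integer $k$ define the *shell* $R(x,k)=\{y:2^k\le|y-x|<2^{k+1}\}$. When $d=1$ we keep only its right half, so that shells are always connected.

For an interval $I$ of integers, let $|I|$ be the number of its elements and let $R(x,I)=\bigcup_{k\in I}R(x,k)$. Let $3I$ be $I$ extended by $|I|$ elements on each side. When the center $x$ is understood, we write

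$$w_k=2^{k\beta}\nu(R(x,k)),\qquad w(I)=\sum_{k\in I}w_k.$$

**LEMMA 2.3.** *Let $I=\{k_0+1,\dots,k_0+h\}$. There are $M$ linear conditions under which both*

$$\|u\|_{R(x,I)}^2\le C\,|I|\,w(I)\,|u|_{m,R(x,I)}^2 \tag{2.3}$$

*and*

$$\|u\|_{R(x,I)}^2\le C\max_{1\le s\le h}\big(s^\theta w_{k_0+s}\big)\,|u|_{m,R(x,I)}^2. \tag{2.4}$$

*Proof.* By translation and dilation, assume $x=0$ and $k_0=0$. Let $G_k=R(0,k)\cup R(0,k+1)$ for $k<h$, and let $G_h=R(0,h)$. Put

$$e_k=|u|_{m,G_k},\qquad \Pi_{G_k}u=\sum_{|\alpha|<m}c_{k,\alpha}y^\alpha.$$

Then $\sum e_k^2\le2|u|_{m,R(0,I)}^2$. By (2.2), the $k$th and $(k+1)$st polynomials differ by at most $C2^{k\beta/2}(e_k+e_{k+1})$ on $R(0,k+1)$. Since all norms on $\mathscr P_{m-1}$ are equivalent,

$$|c_{k+1,\alpha}-c_{k,\alpha}|\le C2^{k(\beta/2-|\alpha|)}(e_k+e_{k+1}).$$

Impose $c_{1,\alpha}=0$ for $|\alpha|\le\beta/2$ and $c_{h,\alpha}=0$ for $|\alpha|>\beta/2$. For each $\alpha$, sum the differences starting from the end at which the coefficient vanishes. We get

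$$U_k:=2^{-k\beta/2}\sup_{R(0,k)}|u|\le C\sum_{l=1}^h2^{-|k-l|/2}e_l+C\theta\sum_{l=1}^ke_l.$$

The last sum comes from $|\alpha|=\beta/2$, which occurs only when $d$ is even.

The Cauchy–Schwarz inequality gives $\max_kU_k^2\le Ch\sum e_l^2$. Young's inequality and the discrete Hardy inequality give $\sum_kk^{-\theta}U_k^2\le C\sum e_l^2$. Since $\|u\|_{R(0,I)}^2\le\sum w_kU_k^2$, both claims follow. ∎

**LEMMA 2.4.** *Let $d$ be even and $w(I)>0$. There is a function with compact support in the interior of $R(x,3I)$ whose quotient is at most $C/(|I|\,w(I))$.*

*Proof.* Take $x=0$ and $I=\{k_0,\dots,k_0+h-1\}$. Fix $\chi\in C_c^\infty(-1,2)$ equal to $1$ on $[0,1]$, and put

$$u_l(y)=y_l^{\beta/2}\,\chi\Big(\frac{\log_2|y|-k_0}{h}\Big),\qquad l=1,\dots,d.$$

The first factor belongs to $\mathscr P_{m-1}$. Hence every non-zero term in the Leibniz expansion of a derivative of order $m$ contains a derivative of the second factor. Each such term is bounded by $Ch^{-1}|y|^{\beta/2-m}=Ch^{-1}|y|^{-d/2}$. Integration over the $3h$ shells gives $|u_l|_m^2\le C/h$.

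On the other hand $\sum_l\|u_l\|^2\ge c\,w(I)$, so one of the $u_l$ has the required quotient. ∎

## 3. Lower Bounds in Any Dimension

Call an open ball $B(y,r)$ *heavy* if $r$ is an integer power of $2$ and $\nu(B(y,r))r^\beta\ge1$. Fix $K=K(m,d)\ge1$ so that $K$ exceeds the constant in Lemma 2.4, and so that the bump for a ball of radius $r$ satisfies $|u|_m^2\le Kr^{-\beta}$.

**LEMMA 3.1.** *There are heavy balls $B(x_l,r_l)$, $l=1,\dots,q$, with disjoint doubles, such that $1\le q\le N(K)$, $r_1\le\dots\le r_q$, and the following holds. For every heavy ball $B(y,r)$ there is an $l$ with*

$$r_l\le r\qquad\text{and}\qquad|y-x_l|<4r. \tag{3.1}$$

*Proof.* Heavy balls exist and have radius at least $n^{-1/\beta}$. Choose successively a heavy ball of least radius among those whose doubles miss the doubles already chosen. The bumps for the chosen balls have quotients at most $K$, so the process stops after at most $N(K)$ steps. By construction, the double of any heavy ball meets the double of a chosen ball that is no larger. ∎

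Let $S=\{x_1,\dots,x_q\}$, and put

$$\delta(y)=\operatorname{dist}(y,S),\qquad Z_k=\{y:2^k\le\delta(y)<2^{k+1}\}.$$

Fix an integer $\kappa$ with $2^\kappa>4\sqrt d$. Let $\mathscr Q_k$ be the family of dyadic cubes of side $2^{k-\kappa}$ that meet $Z_k$, and let $\mathscr Q=\bigcup_k\mathscr Q_k$. For a cube of side $\ell$ write $\omega(Q)=\nu(Q)\ell^\beta$.

A cube of $\mathscr Q_k$ lies in a ball $B(y,2^{k-2})$ with $y\in Z_k$. By (3.1), this ball is not heavy. Therefore

$$\omega(Q)<1\quad(Q\in\mathscr Q),\qquad \#\mathscr Q_k\le C\,\#S. \tag{3.2}$$

Moreover $2^{k-1}<\delta<2^{k+2}$ on each cube of $\mathscr Q_k$, so $\mathscr Q$ has bounded overlap.

**THEOREM 3.2.** *With $i,j,L$ as in Theorem 1.1, every design satisfies*

$$j/i\le CL(\gamma_j/\gamma_i)^p.$$

*Proof.* Dilate $T$ so that $\gamma_i=2K$. Then $\#S\le N(K)<i$. By (3.2) there is a constant $C_1\ge1$ such that

$$\nu(\{\delta\ge2^k\})\le C_1\,i\,2^{-k\beta}\qquad\text{for all }k.$$

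Let $k_+$ be the least integer with $C_1i2^{-k_+\beta}\le j/2$. Let $k_-$ be the greatest integer with $2^{k_-\beta}\le i/n$. Then

$$0<k_+-k_-\le CL. \tag{3.3}$$

Given $\tau\ge1$, we impose conditions on $u$ in three regions.

(a) The region $\{\delta\ge2^{k_+}\}$ contains at most $j/2$ points of $T$. We require $u$ to vanish at them.

(b) The region $\{\delta<2^{k_-}\}$ is covered by at most $Ci$ dyadic cubes of side $2^{k_-}$. For these cubes $\sum\omega(Q)\le n2^{k_-\beta}\le i$. We apply Lemma 2.2 to each of them. Since $\omega^p\le1+\omega$, this takes at most $Ci\tau^p$ conditions.

(c) By (3.2) and (3.3), the region $\{2^{k_-}\le\delta<2^{k_+}\}$ is covered by at most $CiL$ cubes of $\mathscr Q$. Applying Lemma 2.2 to them takes at most $CiL\tau^p$ conditions.

By bounded overlap, all these conditions together imply

$$\|u\|^2\le C_2\tau^{-1}|u|_m^2, \tag{3.4}$$

with $C_2\ge1$. Now choose $\tau=2C_2\gamma_j=4KC_2\gamma_j/\gamma_i$. Lemma 2.1(ii) gives

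$$j\le N(\gamma_j)\le j/2+CiL\tau^p.\qquad∎$$

For odd $d$ we have $\Phi_L(\tau)=L\tau^p$, so this is the estimate we need.

## 4. Lower Bounds in Even Dimensions

In this section $d$ is even, and we improve step (c). The first task is to arrange most of that region into long annuli.

We use nested nets, a standard device in computational geometry (cf. [10]). Put $S_k=S$ for all sufficiently negative $k$. Let $S_{k+1}$ be a maximal subset of $S_k$ whose mutual distances are at least $2^{k+1}$. Every point of $S$ then lies at distance less than $2^{k+1}$ from $S_k$.

A pair $(x,k)$ with $x\in S_k$ is *isolated* if no $x'\in S$ satisfies $2^{k-5}\le|x-x'|\le2^{k+5}$. Otherwise it is *crowded*.

**LEMMA 4.1.** (i) *There are at most $C\,\#S$ crowded pairs.*

(ii) *The shells $R(x,k)$ of the isolated pairs are disjoint, and each satisfies $R(x,k)\subset Z_{k-1}\cup Z_k$.*

(iii) *There is a family of at most $C\,\#S$ cubes of $\mathscr Q$ with the following property. For each $k$, every point of $Z_k$ outside these cubes lies in the shell of an isolated pair $(x,k)$ or $(x,k+1)$.*

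*Proof.* (i) Let $(x,k)$ be crowded, with $x'$ as in the definition. Choose $x''\in S_{k-7}$ with $|x'-x''|<2^{k-6}$. Then $0<|x-x''|<2^{k+6}$, so one of $x,x''$ belongs to $S_{k-7}\setminus S_{k+6}$. Charge the pair to that point.

A given point is charged for at most $13$ values of $k$. For each of these values it is charged a bounded number of times, because $S_k$ is $2^k$-separated.

(ii) If $(x,k)$ is isolated and $y\in R(x,k)$, then

$$\tfrac{31}{32}|y-x|\le\delta(y)\le|y-x|.$$

This gives the inclusion. Suppose that $y$ also lies in the shell of an isolated pair $(x',k')$ with $k'\ge k$. The same inequalities give $k'\le k+1$, so $|x-x'|<2^{k+3}$. Isolation then forces $|x-x'|<2^{k-5}$. Both points belong to $S_k$, hence $x=x'$ and $k=k'$.

(iii) Let $y\in Z_k$, and let $x_0\in S$ be nearest to $y$. Choose $x\in S_{k+1}$ with $|x-x_0|<2^{k+2}$. If both $(x,k)$ and $(x,k+1)$ are isolated, then $|x-x_0|<2^{k-5}$. Hence $2^k\le|y-x|<2^{k+2}$, as required.

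Otherwise $y$ lies within $2^{k+3}$ of the center of a crowded pair of level $k$ or $k+1$. Each crowded pair accounts in this way for a bounded number of cubes of $\mathscr Q$, and (i) applies. ∎

**THEOREM 4.2.** *Let $d$ be even. With $i,j,L$ as in Theorem 1.1, every design satisfies*

$$j/i\le C\Phi_L(\gamma_j/\gamma_i).$$

*Proof.* Keep the normalization and steps (a) and (b) from the proof of Theorem 3.2. By (2.1), it is enough to treat region (c) with $Ci\Phi_L(\tau)$ conditions in such a way that (3.4) still holds. By Lemma 2.2, the cubes in Lemma 4.1(iii) take at most $Ci\tau^p$ conditions. There remain the shells of the isolated pairs with $k_-\le k\le k_+$.

Any such shell can be treated *individually*, as follows. Cover it by a bounded number of cubes of $\mathscr Q_{k-1}\cup\mathscr Q_k$, and apply Lemma 2.2 to its intersection with each cube. This takes

$$C(1+(\tau w_k)^p)\le C\tau^p \tag{4.1}$$

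conditions, where we have used (3.2). A given cube is used by a bounded number of shells, so the overlap stays bounded.

*Step 1: Marks.* For $x\in S$, consider the levels $k\in[k_-,k_+]$ for which $(x,k)$ is an isolated pair. Split them into maximal intervals, which we call *runs*. By Lemma 4.1(i) there are at most $Ci$ runs altogether. By (3.3) each has length at most $CL$.

Call an interval $I$ in a run *heavy* if $3I$ lies in the run and $|I|\,w(I)\ge1$. In each run, choose successively a shortest heavy interval among those whose triples miss the triples already chosen. By Lemmas 2.4, 4.1(ii) and 2.1(i), at most $N(K)<i$ intervals are chosen in all the runs together.

Mark one level in each chosen interval, and mark both ends of each run. This gives at most $Ci$ marks.

The triple of a heavy interval $I$ meets the triple of a chosen interval that is no longer than $I$. So $I$ lies at distance less than $3|I|$ from a mark. Since the ends of the run are marked too, any interval $I$ that meets a run satisfies

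$$w(I)<1/|I|\quad\text{if $I$ is at distance at least $3|I|$ from the marks of that run.} \tag{4.2}$$

*Step 2: Blocks.* Treat individually the levels at distance less than $4$ from a mark. This takes at most $Ci\tau^p$ conditions.

Assign every other level to the nearest mark in its run, taking the lower mark in case of a tie. For $H=4,8,16,\dots$, a *block of scale $H$* consists of the levels that are assigned to one mark, lie on one side of it, and are at a distance in $[H,2H)$ from it.

A block $J$ of scale $H$ is an interval with $|J|\le H$. There are at most $Ci$ blocks of each scale, and only scales $H\le CL$ occur. Cover $J$ by at most four intervals of length $H/4$ that meet it. Then (4.2) applies to each of them, and we obtain

$$w(J)\le16/H. \tag{4.3}$$

*Step 3: A block of scale $H$ takes at most $CH\varphi(\tau/H^2)$ conditions.* If $\tau\ge H^2$, treat its shells individually. By Hölder's inequality and (4.3),

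$$\sum_{k\in J}(1+(\tau w_k)^p)\le H+H^{1-p}(16\tau/H)^p\le17H(\tau/H^2)^p.$$

Now let $\tau<H^2$, so that $H\varphi(\tau/H^2)=\sqrt\tau$. At most $16\sqrt\tau$ levels of $J$ have $w_k>1/(H\sqrt\tau)$. Treat these exceptional levels individually. For them,

$$\sum(1+(\tau w_k)^p)\le\sum(2+\tau w_k)\le32\sqrt\tau+16\tau/H\le48\sqrt\tau.$$

Go through the other levels in increasing order and group them into intervals. Close an interval as soon as its length is at least $H/\sqrt\tau$, or its weight is at least $1/(H\sqrt\tau)$, or the next level is exceptional or outside $J$. This produces at most $C\sqrt\tau$ intervals $I$, each with

$$|I|\,w(I)\le\frac{2H}{\sqrt\tau}\cdot\frac2{H\sqrt\tau}=\frac4\tau.$$

By (2.3), $M$ conditions for each $I$ give $\|u\|_{R(x,I)}^2\le C\tau^{-1}|u|_{m,R(x,I)}^2$. All these annuli are disjoint, so (3.4) is preserved.

*Step 4: Summation.* Since $\varphi$ is increasing,

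$$H\varphi(\tau/H^2)\le2\sum_{H/2<s\le H}\varphi(\tau/s^2).$$

Summing over the blocks and using (2.1), we find that region (c) takes at most $Ci\Phi_L(\tau)$ conditions. ∎

## 5. Determinants Associated with Thin Plate Splines

We use the variable $\gamma=1/(n\lambda)$, in which $D_T$ becomes

$$\Delta(\gamma)=\log n+\sum_{k>M}\log(1+\gamma/\gamma_k).$$

If $F$ is the counting function of finitely many positive numbers $\eta_k$, then

$$\sum_k\log(1+\gamma/\eta_k)=\int_0^\infty F(x)\,\frac{\gamma\,dx}{x(x+\gamma)}. \tag{5.1}$$

**LEMMA 5.1.** *Every design satisfies $N(\tau\gamma)\le C\tau^p\Delta(\gamma)$ for $\gamma>0$ and $\tau\ge1$.*

*Proof.* By dilation we may take $\gamma=K$. Use the balls of Lemma 3.1. Let $\rho_l$ be the distance from $x_l$ to $\{x_1,\dots,x_{l-1}\}$, with $\rho_1=\infty$. Note that $\rho_l>r_l$.

Fix an integer $s\ge0$ and consider those $l$ for which $\rho_l\ge2^{s+2}r_l$. Since the radii are non-decreasing, the corresponding balls $B(x_l,2^{s+1}r_l)$ are disjoint. The bump for $B(x_l,2^sr_l)$ has quotient at most $2^{-s}K$, so there are at most $N(2^{-s}K)$ such $l$. With $b=1+\lceil\log_2n\rceil$, it follows that

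$$\sum_l\Big(1+\min\big(b,\log_2(\rho_l/r_l)\big)\Big)\le3N(K)+\sum_{s=0}^bN(2^{-s}K)\le C\Delta(K). \tag{5.2}$$

In the last step, the zero eigenvalues contribute $O(\log n)$, and each $\gamma_k\in(0,K]$ contributes at most $4+\log_2(K/\gamma_k)$.

Let $\mathscr H$ be the family of dyadic cubes of side at most $1$ with $\omega(Q)\ge1$. Their sides take at most $b$ values. A cube of $\mathscr H$ of side $2^k$ lies in a heavy ball of radius $2^{k+\kappa}$. By (3.1), it lies within $C2^k$ of some $x_l$ with $r_l\le2^{k+\kappa}$.

These $x_l$ form an initial segment of the sequence. Join each of them to a nearest predecessor by a line segment whenever $\rho_l<2^k$. We obtain a forest with one tree for each $l$ with $\rho_l\ge2^k$. A tree of total length $\ell$ comes within $C2^k$ of at most $C(1+2^{-k}\ell)$ dyadic cubes of side $2^k$. So the number of cubes of $\mathscr H$ of side $2^k$ is at most

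$$C\sum_{l:\ r_l\le2^{k+\kappa}}\min(1,2^{-k}\rho_l).$$

Summing over the possible values of $k$ and using (5.2), we get $\#\mathscr H\le C\Delta(K)$.

Every unit dyadic cube that meets $T$ belongs to $\mathscr H$. Divide these cubes repeatedly as long as $\omega\ge1$. This covers $T$ by at most $2^d\#\mathscr H$ disjoint cubes with $\omega<1$. Apply Lemma 2.2 to each, with $2K\tau$ in place of $\tau$, and then apply Lemma 2.1(ii). ∎

The next lemma shows that every sequence growing at least as fast as (1.3) occurs, up to constant factors in both the index and the value.

**LEMMA 5.2.** *Let $n>M$, let $\eta_1,\dots,\eta_n$ be positive with $\eta_kk^{-1/p}$ non-decreasing, and let $F(\gamma)=\#\{k:\eta_k\le\gamma\}$. There is a design of $n$ points such that*

$$N(c\gamma)\le M+CF(\gamma),\qquad N(C\gamma)\ge cF(\gamma)\qquad(\gamma>0). \tag{5.3}$$

*Proof.* Let $2^{hd}\le n<2^{(h+1)d}$. For $0\le a\le h$ define $\ell_a$ by

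$$n2^{-ad}\ell_a^\beta=1/\eta_{2^{ad}},$$

and put $\ell_{h+1}=\ell_h/2$. The hypothesis gives $\ell_{a+1}\le\ell_a/2$.

Start with a cube of side $\ell_0$. Inside each cube of generation $a$, place $2^d$ disjoint cubes of side $\ell_{a+1}$. Put the $n$ points into distinct cubes of generation $h+1$, with at least one point in each cube of generation $h$. Each point is free to move in an open set, so unisolvence can be arranged. Every cube of generation $a\le h$ then has $\omega(Q)\asymp1/\eta_{2^{ad}}$.

If $\eta_{2^{ad}}>\gamma$, we impose $\Pi_Qu=0$ on the cubes of generation $a$ and get $N(c\gamma)\le M2^{ad}$ from (2.2). Taking the least such $a\le h$ proves the first inequality. If there is no such $a$, then $F(\gamma)\ge2^{-d}n$ and that inequality is trivial.

A fixed proportion of the cubes of any generation have disjoint doubles. If $\eta_{2^{ad}}\le\gamma$, their bumps give $N(C\gamma)\ge c2^{ad}$. Taking the greatest such $a$ proves the second inequality. ∎

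*Proof of Theorem 1.2.* (i) When $\gamma$ is replaced by $\tau\gamma$, each term of $\Delta$ increases by at most $\log\tau$. We use this for the terms with $\gamma_k\le\gamma$, and (5.1) for the others:

$$\Delta(\tau\gamma)\le\Delta(\gamma)+N(\gamma)\log\tau+\int_\gamma^\infty N(x)\frac{\tau\gamma\,dx}{x(x+\tau\gamma)}.$$

By Lemma 5.1, $N(x)\le C(x/\gamma)^p\Delta(\gamma)$ for $x\ge\gamma$. Since $0<p<1$, the right-hand side is at most $C\tau^p\Delta(\gamma)$.

(ii) Arrange the $\xi_k$ in increasing order and replace each by $\xi_k/n$. Then $D_\xi$ becomes

$$\Delta_\xi(\gamma)=\log n+\sum_{k>M}\log(1+\gamma/\xi_k).$$

Fix an integer $k_0>M$ with $ck_0\ge2M$, where $c$ is the constant in (5.3). If $n<k_0$, take any design and dilate it so that $\gamma_{M+1}=\xi_{M+1}$. Both sums are then comparable with their common first term, and we are done.

Let $n\ge k_0$. Define

$$\eta_k=\min_l\ \xi_l\,(k/l)^{1/p},\qquad1\le k\le n,$$

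where $l$ ranges over $k\le l\le n$ if $k>k_0$, and over $M<l\le n$ if $k\le k_0$. Then $\eta_kk^{-1/p}$ is non-decreasing, and it is constant for $k\le k_0$. Take the design given by Lemma 5.2.

If $F(\gamma)\ge1$, then $F(k_0^{1/p}\gamma)\ge k_0$. Hence, with new constants, (5.3) gives

$$N(c\gamma)-M\le CF(\gamma),\qquad N(C\gamma)-M\ge cF(\gamma).$$

By (5.1), and because $\log(1+ax)\le a\log(1+x)$ for $a\ge1$,

$$\Delta(\gamma)\asymp\log n+\sum_{k=1}^n\log(1+\gamma/\eta_k). \tag{5.4}$$

Since $\eta_k\le\xi_k$ for $k>M$, this yields $\Delta\ge c\Delta_\xi$.

For the upper bound, the hypothesis gives, for every $l>M$,

$$l\le C\Delta_\xi(\xi_l)\le X\max(1,\xi_l/\gamma)^p,\qquad\text{where } X=CB\Delta_\xi(\gamma).$$

If $l$ attains the minimum that defines $\eta_k$, it follows that

$$1+\gamma/\eta_k\le(1+\gamma/\xi_l)\big(1+(X/k)^{1/p}\big).$$

Here $\xi_l\ge\xi_k$ when $k>k_0$, and $\xi_l\ge\xi_{M+1}$ in all cases. Also

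$$\sum_{k\ge1}\log\big(1+(X/k)^{1/p}\big)\le X\int_0^\infty\log(1+x^{-1/p})\,dx\le CX.$$

Inserting these bounds in (5.4), and noting that $B\ge1$, we obtain $\Delta\le CB\Delta_\xi$. ∎

## 6. Extremal Designs

The extremal designs consist of about $i$ widely separated clusters. In each cluster the density decays like $|y|^{-2m}(\log|y|)^{-\theta}$, which is the borderline weight in (2.4).

*Proof of Theorem 1.1.* The lower bound follows from Theorems 3.2 and 4.2 together with (2.1). It remains to find a design with $\gamma_j/\gamma_i\le C\tau_*$.

(a) *Construction.* Put

$$q=\lfloor(i-1)/M\rfloor,\qquad W=n/q,\qquad \vartheta_s=2^{-s\beta}s^{-\theta},\qquad g_s=\big\lfloor(W\vartheta_s/2)^{1/d}\big\rfloor\quad(s\ge1).$$

Then $qM<i\le2qM$, $W>1$, and $\sum_sg_s^d\le W/2\le\lfloor W\rfloor$. Choose $h\ge1$ such that $g_s=0$ for $s>h$. Choose $q$ centers $x$ for which the balls $B(x,2^{h+1})$ are disjoint. Allot $\lfloor W\rfloor$ or $\lceil W\rceil$ points to each center, $n$ in total.

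Fix disjoint closed cubes $G,G'$ in the interior of $R(0,0)$. For each center $x$ and each $s$ with $g_s\ge1$, divide $x+2^sG$ into $g_s^d$ equal cubic cells and put one point in each cell. Divide $x+2G'$ into $\lceil(2W)^{1/d}\rceil^d$ equal cells, and put the remaining points of the cluster into distinct ones.

Each point is placed in the cube concentric with its cell and of one third the side. This leaves enough freedom to arrange unisolvence.

(b) *The eigenvalues $\gamma_i$ and $\gamma_n$.* About each center we have $w_s\le CWs^{-\theta}$ for $1\le s\le h$. By (2.4), $qM$ conditions imply $\|u\|^2\le CW|u|_m^2$. Since $qM<i$,

$$\gamma_i\ge c/W. \tag{6.1}$$

Every cell has side at least $cW^{-1/d}$. Using one bump for each point, we get $\gamma_n\le CW^{\beta/d}$, and so $\gamma_n/\gamma_i\le CW^{1/p}$.

Let $C_3=C_3(m,d)$ be large. If $n\le C_3j$, then $L\le C$ and, by (2.1), $W\le Cj/i\le C\tau_*^p$. This settles that case.

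Assume from now on that $n>C_3j$. Let $L'$ be the greatest $s$ with $n\vartheta_s\ge2^{d+1}j$. Since $\vartheta_s\ge2^{-s(\beta+2)}$, for $C_3$ large enough $L'$ exists and $L'\ge cL$. For $s\le L'$ we have

$$g_s^d\ge2^{-d-1}W\vartheta_s\ge j/q. \tag{6.2}$$

We shall show that, for every $\tau\ge1$,

$$N(C\tau/W)\ge\min\big(j,\ cq\,\Phi_{L'}(\tau)\big). \tag{6.3}$$

(c) *Levels $s\le L'$ with $s^\theta\le\tau$.* Put

$$b=\min\big(g_s,\lfloor(\tau/s^\theta)^{1/2m}\rfloor\big),\qquad a=\lfloor g_s/b\rfloor\ge g_s/(2b).$$

The cube $x+2^sG$ contains $b^d$ disjoint cubes made of $a^d$ cells each. Their side is at least $c2^s/b$. In each of them take a bump that is supported in its interior and equals $1$ on the concentric cube of two thirds the side.

This bump equals $1$ at no fewer than $(a/3)^d$ points of $T$. By (6.2), its quotient is at most

$$C(b2^{-s})^\beta(b/g_s)^d\le Cb^{2m}s^\theta/W\le C\tau/W.$$

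If $b=g_s$ for some $s$, we have $qg_s^d\ge j$ such functions, and (6.3) holds. Otherwise each level supplies at least $2^{-d}\varphi(\tau/s^\theta)$ functions in each cluster. This proves (6.3) when $d$ is odd, and also when $d$ is even and $L'\le\sqrt\tau$.

(d) *Levels $\sqrt\tau<s\le L'$, for even $d$.* Let $H$ be a power of $2$ with $3\sqrt\tau\le H\le L'/2$. The levels in $(H,2H]$ contain at least $\lfloor\sqrt\tau\rfloor$ disjoint triples $3I$ with

$$|I|=\big\lfloor H/(3\sqrt\tau)\big\rfloor\ge H/(6\sqrt\tau).$$

By (6.2), $w(I)\ge c|I|W/H^2$. So for each triple Lemma 2.4 supplies a function with quotient at most $C\tau/W$. The supports of these functions are disjoint from one another and from those in (c). Their number in each cluster is at least half of

$$\sum_{H<s\le2H}\varphi(\tau/s^2)=\sum_{H<s\le2H}\frac{\sqrt\tau}s\le\sqrt\tau.$$

The levels not covered by these ranges satisfy $\sqrt\tau<s\le6\sqrt\tau$ or $L'/2<s\le L'$. They contribute at most $C\sqrt\tau$ to $\Phi_{L'}(\tau)$, while the levels in (c) contribute at least $\lfloor\sqrt\tau\rfloor$. Omitting them therefore loses only a constant factor, and (6.3) follows.

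(e) *Conclusion.* Take $\tau=C_4\tau_*$. Recall that $q\asymp i$, $L'\ge cL$ and $\Phi_L(\tau_*)\ge j/i$. By (2.1), the minimum in (6.3) equals $j$ once $C_4=C_4(m,d)$ is large enough. Thus $\gamma_j\le C\tau_*/W$, and (6.1) gives $\gamma_j/\gamma_i\le C\tau_*$. ∎

We end with an application. For large $n$, one often replaces $A(\lambda)$ by a matrix of low rank. Wood [16] suggested judging whether the rank is sufficient by comparing it with the effective degrees of freedom of the fit. Bach [2] studied the matrix $A_j(\lambda)$ obtained by keeping the $j$ largest eigenvalues of $A(\lambda)$, and proved convergence rates for it under quasi-uniformity. For this truncation, Theorem 1.1 turns Wood's suggestion into an error bound that holds for every design.

**COROLLARY 6.1.** *Let $M<j<n$ and $L=\lceil\log(en/j)\rceil$. For every design of $n$ points and every $\lambda>0$ we have, in the spectral norm,*

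$$\|A(\lambda)-A_j(\lambda)\|_2\le C\left(\frac{L\operatorname{Tr}A_j(\lambda)}{j}\right)^{2m/d}. \tag{6.4}$$

*If $d$ is even and $m\le d$, the factor $L$ may be replaced by $\log(1+L)$.*

*Proof.* Let $f=\operatorname{Tr}A_j(\lambda)\ge M$ and $i=\lfloor2f\rfloor+1$, so that $M<i\le3f$. If $i>j$, the bound is trivial because the left-hand side is at most $1$.

Otherwise $(1+\lambda\mu_{in})^{-1}\le f/i<1/2$, so $\lambda\mu_{in}>1$. The left-hand side of (6.4) is then at most

$$\frac1{\lambda\mu_{jn}}\le\frac{\mu_{in}}{\mu_{jn}}\le\frac C{\tau_*}.$$

Now use $j/i\le\Phi_L(\tau_*)\le L\tau_*^p$. If $d$ is even and $m\le d$, then $p\ge1/2$ and $\varphi(\tau/s^2)\le\tau^p/s$. In that case $\Phi_L(\tau_*)\le C\tau_*^p\log(1+L)$. ∎
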